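\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\J{\mathcal{J}}
\newcommand\risk{\mathcal{R}_n}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\large\bf A SHARP THRESHOLD FOR PENALIZED SPLINE ESTIMATORS\\[2pt]
OF DERIVATIVES: EITHER NAIVE TUNING IS OPTIMAL\\[2pt]
OR NO CONVEX DIFFERENCE PENALTY IS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We determine when differentiating a P-spline can give a minimax estimator of $f^{(r)}$ in $L_p$, for $f^{(s)}$ bounded in $L_\tau$ and an arbitrary convex difference penalty. It can if and only if $p\le 2s\tau/(s+r)$. In that range one $\ell_1$-penalized fit, tuned for $f$ itself, is optimal. Outside it every convex difference penalty loses a power of $n$, and tuning for $f$ loses a further power. We find both powers exactly.
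\end{quotation}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{eq:model}
y_i=f(x_i)+\eps_i,\qquad x_i\in[0,1],\quad i=1,\dots,n,
\end{equation}
and want the derivative $f^{(r)}$, such as a growth velocity or an acceleration. The usual procedure is to fit a penalized spline, with the smoothing chosen for $f$, and differentiate it. \citet{abs} call this the \emph{naive} estimator. For quadratic penalties and $f\in\mathcal C^s$ they show that it can attain the optimal $L_2$ rate of \citet{stone}. They also compare it by simulation with an \emph{oracle}, which tunes for the derivative using the true $f$, and with a different penalty. Those comparisons raise a general question. When does it pay to tune, or to design the penalty, specially for the derivative?

Most earlier answers concern linear smoothers and squared error. \citet{wahbawang} asked when the best smoothing parameter is insensitive to the loss. Optimal rates with a common tuning were obtained by \citet{zhouwolfe} for regression splines and by \citet{liuli} for kernel ridge regression, and \citet{liwerner} treat a data-driven choice for spectral filters. The features sought in a derivative, however, are often spurts or abrupt changes. These are modeled by bounding $f^{(s)}$ in $L_\tau$ for a small $\tau$, or by bounding the total variation of $f^{(s-1)}$ (the case $\tau=1$). On such classes linear smoothers are suboptimal \citep{npt}. Multiscale and wavelet methods reach the minimax rates up to logarithms \citep{nemirovski,djkp}; see also \citet{glm}.

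Within penalized splines the standard remedy is an $\ell_1$ penalty. It gives the optimal $L_2$ rate for $f$ over total variation classes \citep{mvdg,tibshirani}. \citet{bannick} bound the $L_2$ error for $f$ when the order of the penalty is too high, and \citet{chatterjee} gives pointwise bounds for first differences and for a modified estimator of higher order. We know of no result that says whether such a fit is optimal for derivatives, or whether another tuning or another convex penalty would do better.

We settle these questions at the level of rates. For $L_p$ loss the answer depends only on whether
\begin{equation}\label{eq:threshold}
p\le \frac{2s\tau}{s+r}.
\end{equation}
If \eqref{eq:threshold} holds, the naive $\ell_1$ P-spline is minimax rate optimal, without logarithmic loss. If it fails, no convex difference penalty is. The $\ell_1$ penalty is then still the best one, but the naive, oracle and minimax rates are three different powers of $n$. For instance, if $f'$ has bounded variation and is estimated in $L_2$, their exponents are $2/15$, $1/7$ and $1/6$. The main new step is a lower bound that holds for all convex penalties on a single event. Limits on convex penalties are known in high-dimensional linear models \citep{bellec,celentano}, but ours has a different source: a penalty that preserves a narrow wave of signal must also preserve wider waves of noise.

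Section 2 defines the estimators and Section 3 states the results. Section 4 compares the rates in common cases, and Section 5 concludes. The proofs and technical lemmas are in the appendix.

\section{Penalized Splines \& the Naive Derivative Estimator}

\subsection{Splines}

Divide $[0,1]$ into $K\ge2$ equal \emph{cells}. Let $\mathcal N_q$ be the cardinal B-spline of order $q$, supported on $[0,q]$, and put
\[
B_{j,q}(x)=\mathcal N_q(Kx-j+q),\qquad g_\alpha=\sum_{j=1}^N\alpha_jB_{j,q},\qquad N=K+q-1 .
\]
For $q=1$ these are indicators of half-open cells, with the last cell closed. Write $(\Delta\alpha)_j=\alpha_{j+1}-\alpha_j$. We use three standard facts \citep{deboor}.
\begin{enumerate}
\item[(S1)] On $[0,1]$ the $B_{j,q}$ are nonnegative and sum to one, and each $\sum_{j\ge k}B_{j,q}$ is nondecreasing.
\item[(S2)] $g_\alpha^{(k)}=K^k\sum_{j=1}^{N-k}(\Delta^k\alpha)_jB_{j,q-k}$ for $k\le q$. For $k=q$ this holds in the sense of distributions, with $B_{j,0}$ a mass $1/K$ at $j/K$.
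\item[(S3)] On each cell the $q$ active B-splines are a basis of the polynomials of degree less than $q$. Hence the largest active $|\alpha_j|$, the supremum of $|g_\alpha|$ and the average of $|g_\alpha|$ on that cell are comparable.
\end{enumerate}
In particular, a polynomial $P$ of degree less than $q$ has a coefficient vector $\alpha^P$, and $\Delta^k\alpha^P=0$ if $\deg P<k$.

\subsection{Penalized Splines \& the Naive Estimator}

Fix an order $m\le q$ and a convex function $\Phi:\R\to\R$. The P-spline estimator is $\hat f=g_{\hat\alpha}$, where $\hat\alpha$ minimizes
\begin{equation}\label{eq:obj}
\frac1{2n}\sum_{i=1}^n\{y_i-g_\alpha(x_i)\}^2+\frac1K\sum_{j=1}^{N-m}\Phi\big(K^m(\Delta^m\alpha)_j\big).
\end{equation}
We estimate $f^{(r)}$ by $\hat f^{(r)}$. The choice $\Phi(v)=\lambda v^2$ is that of \citet{eilersmarx}. We call the choice $\Phi(v)=\lambda|v|$ the \emph{$\ell_1$ P-spline}; for $q=m$ its penalty is $\lambda$ times the total variation of $g_\alpha^{(m-1)}$. Other powers, Huber and elastic net penalties, and one-sided penalties are also of the form \eqref{eq:obj}.

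Let $B$ be the $n\times N$ matrix with entries $B_{j,q}(x_i)$, and let $\Gamma=KB^TB/n$. When $\Gamma$ is nonsingular the minimizer is unique and satisfies
\begin{equation}\label{eq:kkt}
\frac Kn B^T(y-B\hat\alpha)=K^m(\Delta^m)^Tw,\qquad w_j\in\partial\Phi(v_j),\qquad v=K^m\Delta^m\hat\alpha .
\end{equation}

A \emph{rule} is a measurable choice of $(K,\Phi)$ for each $n$. It may depend on the data and also on the true $f$, so oracles are rules. Given a class $\F$ of smoothness $s$, we call a rule \emph{naive} if it is tuned well for the function itself:
\begin{equation}\label{eq:naive}
\sup_{f\in\F}\E\|\hat f-f\|_{1}=O\big(n^{-s/(2s+1)}\big).
\end{equation}
Every rule that attains the optimal $L_2$ rate for $f$ satisfies \eqref{eq:naive}.

\section{Main Results}

\subsection{Notation}

We write $\|\cdot\|_p$ for the norm of $L_p[0,1]$. For $\tau>1$, let $\F$ consist of the $f$ with $f^{(s-1)}$ absolutely continuous and $\|f^{(s)}\|_\tau\le1$. For $\tau=1$, let it consist of the $f$ for which $f^{(s-1)}$ has total variation at most one. The risk of an estimator is
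\[
\risk=\sup_{f\in\F}\E\|\hat f^{(r)}-f^{(r)}\|_p .
\]
Define
\begin{gather*}
a=s-r-\frac1\tau+\frac1p,\qquad p_m=\tau\,\frac{m+s}{m+r},\qquad \theta_0=\frac{s-r}{2s+1},\\
\theta_m(z)=\frac{a}{2s+1-\dfrac2\tau+\dfrac{2m-1}{(m+r)z}},\qquad
\theta_*=\min\Big\{\theta_0,\ \frac{a}{2s+1-2/\tau}\Big\}.
\end{gather*}
Here $\theta_0$ is Stone's exponent and $\theta_*$ is the classical minimax exponent for $\F$ \citep{nemirovski,djkp}. Note that $p_s$ is the right side of \eqref{eq:threshold}.

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $K$, $\lambda$, $\Phi$ or $f$. They may change from line to line unless they carry a subscript. We write $\asymp$ for equality up to such constants.

\subsection{Assumptions}

\begin{enumerate}
\item The integers $0\le r<s$, $m\ge\max(r,1)$ and $q\ge\max(m,s)$, and the numbers $p,\tau\in[1,\infty)$, are fixed.
\item The design is deterministic and the $\eps_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$.
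\item Only \emph{admissible} values of $K$ are used, meaning that the eigenvalues of $\Gamma$ lie in $[1/M,M]$ for a fixed $M$.
\item There is an admissible $K_n\ge c\,n^{1/(2s+1-2/\tau)}$.
\end{enumerate}
Assumption 3 is the usual consequence of requiring the design to be well spread at the scale of the knots. For $x_i=i/n$ every $K\le n/(q+1)$ is admissible, with $M$ depending only on $q$, so Assumption 4 holds. The upper bounds below use any $K_n$ as in Assumption 4. The lower bounds allow every admissible $K$, small or large.

\begin{theorem}\label{thm:main}
Let Assumptions 1--4 hold, let $m\ge s$, and put $\lambda_n=n^{-(m+s)/(2s+1)}$. The $\ell_1$ P-spline with $\lambda=\lambda_n$ is naive, and the following hold for all large $n$.
\begin{enumerate}
\item[(a)] If $p\le p_m$, this estimator has $\risk\le Cn^{-\theta_0}$.
\item[(b)] If $p>p_m$, it has $\risk\le Cn^{-\theta_m(p_m)}$, and every naive rule has $\risk\ge c\,n^{-\theta_m(p_m)}$, where $c$ depends on the constant in \eqref{eq:naive}.
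\item[(c)] If $p>p_m$, every rule has $\risk\ge c\,n^{-\theta_m(p)}$. The $\ell_1$ P-spline with $\lambda=n^{-\theta_m(p)(m+s-1/\tau)/a}$ has $\risk\le Cn^{-\theta_m(p)}$.
\end{enumerate}
Moreover, $\theta_m(p_m)<\theta_m(p)<\theta_*$ whenever $p>p_m$.
\end{theorem}

Lowering the order of the penalty below $s$ does not help.

\begin{theorem}\label{thm:low}
Let Assumptions 1--3 hold and let $m<s$. For all large $n$, every choice of $(K,\Phi)$ that depends neither on the responses nor on $f$ has $\risk\ge c\,n^{-a/(2a+2r+1)}$.
\end{theorem}

The obstacle is the use of one penalty at all locations. The next result shows this, and confirms that the exponent $\theta_*$ can be reached on our designs. Its selection step is the intersection of confidence intervals of \citet{gn}, a form of Lepski's method \citep{lms}.

\begin{theorem}\label{thm:local}
Let Assumptions 1--4 hold and let $m\ge s$. There is an estimator of $f^{(r)}$, which takes each of its B-spline coefficients from an $\ell_1$ P-spline with its own data-driven $\lambda$, such that $\risk\le C(\log n/n)^{\theta_*}$.
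\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions 1--4, the following are equivalent.
\begin{enumerate}
\item[(i)] $p\le 2s\tau/(s+r)$.
\item[(ii)] The naive $\ell_1$ P-spline with $m=s$ and $\lambda=n^{-2s/(2s+1)}$ has risk within a constant factor of the minimax risk.
\item[(iii)] For some order $m$ and some deterministic sequence of pairs $(K,\Phi)$, the risk is within a factor $n^{o(1)}$ of the minimax risk.
\end{enumerate}
\end{corollary}

The proofs are in the appendix.

\subsection{Remarks}

\begin{remark}
The value $\lambda_n$ does not involve $r$, $p$ or $\tau$. A single fit with $m=s$ is therefore optimal for every derivative, loss and class that satisfy \eqref{eq:threshold}. For squared error the condition reads $\tau\ge1+r/s$. It holds for all $r<s$ when $\tau\ge2$, which includes the classes of \citet{abs}. On total variation classes it holds for $f$ and fails for every derivative.
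\end{remark}

\begin{remark}
Parts (b) and (c) let $K$ and the whole function $\Phi$ be chosen after seeing the data and the truth. Part (c) thus covers cross validation and likelihood methods, and part (b) covers them whenever they succeed for $f$. Through the Lagrange multiplier, the bounds also cover least squares under a constraint on $\sum_j|(\Delta^m\alpha)_j|^k$, $k\ge1$.
\end{remark}

\begin{remark}
The threshold has a simple explanation. A wave of height $A$ and width $t$ survives the fit only if the slope of $\Phi$ varies by $O(At^m)$ over the relevant range. Removing noise waves of width $h$, whose height is $(nh)^{-1/2}$, requires a variation of order $n^{-1/2}h^{m-1/2}$. Since slopes of convex functions are monotone, the penalty then also damages a member of $\F$ of width $b$ and height $b^{s-1/\tau}$ when $b^{m+s-1/\tau}$ is a small multiple of $n^{-1/2}h^{m-1/2}$. That costs $b^a$. At $h=n^{-1/(2s+1)}$ this cost exceeds the order $n^{-\theta_0}$ exactly when $p>p_m$.
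\end{remark}

\begin{remark}
When $\tau=1$ and $m=s$, the upper rates in (a) and (b) are those obtained by interpolating between the $L_2$ and total variation bounds of \citet{mvdg}, an approach that goes back to \citet{npt}. Global interpolation does not give part (c) or the full range of (a), so we use a local estimate instead.
\end{remark}

\section{Comparison of the Naive and Oracle Estimators}

Table \ref{tab} evaluates the exponents for $L_2$ loss on total variation classes. The entries come from the theorems and are not simulated. The first row shows that the naive fit is optimal for the function. In each derivative row the four exponents differ. Tuning for the derivative improves the rate, but recovers only part of the gap to the minimax rate. The naive and oracle columns are the best over all convex penalties of order $s$, and are attained by the $\ell_1$ penalty. Orders $m>s$ give smaller exponents.

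\begin{table}[h]
\centering
\begin{tabular}{|cc|c|cccc|}
\hline
$s$&$r$&Threshold $p_s$&Bound for $m<s$&Naive&Oracle&Minimax\\
\hline
2&0&2&3/8&2/5&2/5&2/5\\
2&1&4/3&1/8&2/15&1/7&1/6\\
3&1&3/2&1/4&9/35&4/15&2/7\\
3&2&6/5&1/12&3/35&1/11&1/10\\
4&1&8/5&5/16&20/63&25/77&1/3\\
4&2&4/3&3/16&4/21&18/91&3/14\\
\hline
\end{tabular}
\caption{Exponents $\theta$ in the rate $n^{-\theta}$ for $f^{(r)}$ when $p=2$ and $\tau=1$.}
\label{tab}
\end{table}

\section{Conclusion}

Whenever a convex difference penalty can estimate a derivative at the minimax rate over $\F$, the naive $\ell_1$ P-spline already does. Special tuning improves the rate exactly in the cases where it cannot make the rate optimal. There the minimax exponent is recovered by letting the smoothing vary with location.

The results concern worst-case rates, and the upper bounds in Theorem \ref{thm:main} use a deterministic $\lambda$ that depends on $s$. The lower bounds concern penalties of the form \eqref{eq:obj}. They cannot extend to all convex functionals, since wavelet soft thresholding is a convex penalized estimator. We do not know whether they extend to convex penalties that mix several orders, as the additive penalty of \citet{simpkin} does in the quadratic case.

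\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

\subsection{Proof of Theorem \ref{thm:main}}

We prove the upper bounds first and the lower bounds second. The lemmas are in Section \ref{sec:lemmas}.

\subsubsection*{Upper bounds}

Let $\tilde\alpha=\Gamma^{-1}(K/n)B^Ty$ be the unpenalized coefficient vector. Put $\alpha^*=\E\tilde\alpha$, $\eta=\tilde\alpha-\alpha^*$ and $\nu=(K/n)^{1/2}$. A \emph{block} is a set of consecutive integers. Let $W(j,\ell)=\{1\le k\le N:|k-j|\le\ell\}$, and for $z\in\R^N$ let
\[
\langle z\rangle_{j,\ell}=\max_{k\in W(j,\ell)}|z_k|+\max_{\text{blocks }J\subset W(j,\ell)}\Big|\sum_{k\in J}(\Gamma z)_k\Big| .
\]
With $F_k$ from Lemma \ref{lem:proj}, the local sizes of the signal and the noise are
\[
S(j,\ell)=K^{-s}\sum_{k\in W(j,2\ell)}F_k,\qquad Z(j,\ell)=\langle\eta\rangle_{j,\ell}.
\]
The vectors $\eta$ and $\Gamma\eta$ are centered Gaussian with covariance at most $C\nu^2I$. A block is a disjoint union of at most two dyadic blocks of each length. For $k>2$, the largest sum of $\Gamma\eta$ over the dyadic blocks of length $2^i$ in $W(j,\ell)$ has $k$th moment norm at most $C_k\nu2^{i/2}(\ell/2^i)^{1/k}$. The entries of $\eta$ obey the same bound with $i=0$. Summing over $i$ gives
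\begin{equation}\label{eq:Z}
\{\E Z(j,\ell)^k\}^{1/k}\le C_k\,\nu\,\ell^{1/2}\qquad\text{for every }k.
\end{equation}

Let $\Phi=\lambda|\cdot|$, $\Lambda=\lambda K^m$ and $D_j=|(\Delta^r(\hat\alpha-\alpha^*))_j|$. Let $\ell_0$ be as in Lemma \ref{lem:local}; by Assumption 4, $N\ge\ell_0$ for large $n$. By \eqref{eq:kkt} and the first claim of that lemma,
\begin{equation}\label{eq:crude}
D_j\le C\Lambda+|(\Delta^r\eta)_j| .
\end{equation}
For $\ell_0\le\ell\le N$, let $\bar\alpha$ be the polynomial sequence of degree less than $s$ that agrees with $\alpha^*$ at the first $s$ indices of $W(j,2\ell)$. Repeated summation of $\Delta^s\alpha^*$ gives
\[
|\Delta^k(\alpha^*-\bar\alpha)|\le C\ell^{s-1-k}S(j,\ell)\quad\text{within }W(j,2\ell),\qquad 0\le k<s .
\]
Since $\Gamma$ is banded, $\langle\tilde\alpha-\bar\alpha\rangle_{j,\ell}\le C\ell^sS(j,\ell)+Z(j,\ell)$. Also $\Delta^m\bar\alpha=0$, because $m\ge s$. So Lemma \ref{lem:local} applies to $u=\hat\alpha-\bar\alpha$ and $\tilde u=\tilde\alpha-\bar\alpha$. For a small $c_1>0$ it yields
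\begin{equation}\label{eq:key}
\ell^{m+s-1}S(j,\ell)\le c_1\Lambda\ \text{ and }\ \ell^{m-1}Z(j,\ell)\le c_1\Lambda
\quad\Longrightarrow\quad D_j\le C\Lambda\ell^{-m-r}.
\end{equation}
Let $\ell_j^f$ and $\ell_j^\eps$ be the smallest integers $\ell\in[\ell_0,N]$ at which the first and the second condition fail, each set to $N$ if there is none. Apply \eqref{eq:key} with $\ell=\min(\ell_j^f,\ell_j^\eps)-1$ if this is at least $\ell_0$, and \eqref{eq:crude} otherwise. In both cases
\begin{equation}\label{eq:Dj}
D_j\le C\{\Lambda+|(\Delta^r\eta)_j|\}\{(\ell_j^f)^{-m-r}+(\ell_j^\eps)^{-m-r}\}.
\end{equation}

Now let $\lambda\le1$ and define $h$ by $\lambda=n^{-1/2}h^{m-1/2}$, so that $\Lambda/\nu=(Kh)^{m-1/2}$. By (S1) and (S2),
\[
\|\hat f^{(r)}-g_{\alpha^*}^{(r)}\|_p^p\le K^{rp-1}\sum_jD_j^p .
\]
If $Kh\le1$, then \eqref{eq:crude} bounds the expected norm by $CK^r\nu\le Cn^{-1/2}h^{-r-1/2}$.

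Suppose that $Kh>1$, so $\nu<\Lambda$. For $\ell<N$, \eqref{eq:Z} and Markov's inequality give $\Prob(\ell_j^\eps\le\ell)\le C_k\{\ell/(Kh)\}^{k(m-1/2)}$ for every $k$. Hence $\E(\ell_j^\eps)^{-k}\le C_k\{(Kh)^{-k}+N^{-k}\}$ for every $k$. The Cauchy--Schwarz inequality in \eqref{eq:Dj} then gives
\[
K^r(\E D_j^p)^{1/p}\le C\lambda\{(\ell_j^f/K)^{-m-r}+h^{-m-r}+1\}.
\]
We sum over $j$ using Lemma \ref{lem:cover}, and add the approximation error from Lemma \ref{lem:proj}. In both cases
\begin{equation}\label{eq:upper}
\risk\le C\big\{K^{-\min(s-r,a)}+\lambda^{\beta_m}+n^{-1/2}h^{-r-1/2}\big\},
\end{equation}
where
\begin{equation}\label{eq:beta}
\beta_m=\min\Big\{\frac{s-r}{m+s},\ \frac{a}{m+s-1/\tau}\Big\}.
\end{equation}
The first entry attains this minimum exactly when $p\le p_m$. By Assumption 4 the first term of \eqref{eq:upper} is $O(n^{-\theta_*})$.

Direct calculation gives
\[
\theta_m(p_m)=\frac{a(m+s)}{(2s+1)(m+s-1/\tau)},\qquad
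\theta_m(p)=\frac{a}{2a+(2r+1)\big\{1-\frac1{(m+r)p}\big\}} .
\]
Thus $\theta_m(p)<\theta_0$ is equivalent to $a<(s-r)\{1-1/((m+r)p)\}$, which is $p>p_m$. As $\theta_m(z)$ increases strictly to $a/(2s+1-2/\tau)$, the last claim of the theorem follows.

For $\lambda=\lambda_n$ we have $h=n^{-1/(2s+1)}$, and \eqref{eq:upper} gives the upper bounds in (a) and (b). The case $r=0$, $p=1$ of (a) is \eqref{eq:naive}. For the $\lambda$ in (c), put $b_n=n^{-\theta_m(p)/a}$. Then
\begin{equation}\label{eq:oracle}
\lambda=b_n^{m+s-1/\tau},\qquad h=b_n^{1-1/((m+r)p)},\qquad \lambda^{\beta_m}=n^{-1/2}h^{-r-1/2}=b_n^a,
\end{equation}
which gives the upper bound in (c).

\subsubsection*{Lower bounds}

Put $L=m(q+3)$. For an interval $I\subset[0,1]$ with left endpoint $x_I$ and length $t$, define
\begin{gather*}
\psi_I(x)=\sin\frac{2\pi L(x-x_I)}t,\qquad
[z]_I=\max_{\text{intervals }I'\subset I}\Big|\frac1n\sum_{x_i\in I'}z_i\Big|,\\
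\dist_I(g)=\min_{\deg P<m}\frac1t\int_I|g-P| .
\end{gather*}
Inside $[\,\cdot\,]_I$ a function stands for its values at the design points. In terms of the one-sided derivatives of $\Phi$, put
\[
\Omega(V)=\Phi'_+(V)-\Phi'_-(-V),\qquad V>0 .
\]
By convexity $\Omega$ is nondecreasing. The constants $\ell_1,\delta,c_2,C_2,c_3$ below are those of Lemma \ref{lem:wave}. With $u=\hat f-f$, Taylor's formula gives
\begin{equation}\label{eq:poincare}
\dist_I(u)\le t^{k-1}\int_I|u^{(k)}|,\qquad k\in\{0,r\}.
\end{equation}
Let $b\le h$ be two lengths tending to zero. Steps 1 and 2 do not use $m\ge s$.

\medskip\noindent\emph{Step 1: a narrow wave of signal.}
Fix a smooth $\Psi$ supported in $[-1,2]$ and equal to $\sin(2\pi Lx)$ on $[0,1]$. Let the true function be
\[
f(x)=A_f\Psi\Big(\frac{x-1/4}b\Big),\qquad A_f=\frac{b^{s-1/\tau}}{\|\Psi^{(s)}\|_{L_\tau(\R)}} .
\]
It lies in $\F$, equals $A_f\psi_{I_0}$ on $I_0=[1/4,1/4+b]$, and vanishes on $[1/2,1]$ for large $n$.

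By \eqref{eq:poincare} and H\"older's inequality, $\|u^{(r)}\|_p\ge b^{1/p-r}\dist_{I_0}(u)$. If $Kb<\ell_1$, then $\hat f$ is a polynomial of degree less than $q$ on a subinterval of $I_0$ of length $b/(\ell_1+2)$. The sine is not a polynomial on any interval, so compactness in the position of this subinterval gives $\dist_{I_0}(u)\ge cA_f$. Since $A_fb^{1/p-r}\asymp b^a$, there is $c_4>0$ such that
\begin{equation}\label{eq:small}
\|u^{(r)}\|_p\le c_4b^a
\end{equation}
implies both $Kb\ge\ell_1$ and $\dist_{I_0}(u)\le\delta A_f$.

We may assume that some admissible $K$ has $Kb\ge\ell_1$, since otherwise \eqref{eq:small} always fails. By Lemma \ref{lem:proj}, every interval of length $t\ge b$ then contains at most $Cnt$ design points. By Kolmogorov's inequality, the event $\mathcal A=\{[\eps]_{I_0}\le\delta A_fb\}$ has probability at least $1-C/(nbA_f^2)$. On $\mathcal A$, Lemma \ref{lem:wave}(a) shows that every $(K,\Phi)$ satisfying \eqref{eq:small} has
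\begin{equation}\label{eq:weak}
\Omega(V_f)\le C_2A_fb^m,\qquad V_f=c_2A_fb^{-m}.
\end{equation}

\noindent\emph{Step 2: wide waves of noise.}
Take $\lfloor1/(2h)\rfloor$ disjoint half-open intervals $I$ of length $h$ in $[1/2,1]$. Put $A_\eps=C_3(nh)^{-1/2}$. By Kolmogorov's inequality we can fix $C_3$ so that $\Prob([\eps]_I\le\delta A_\eps h)\ge1/2$. Call $I$ \emph{deceptive} if $[\eps-A_\eps\psi_I]_I\le\delta A_\eps h$.

If the mean of the errors in $I$ were shifted to $A_\eps\psi_I$, this event would have probability at least $1/2$. The likelihood ratio of that shift has second moment
\[
\exp\Big\{\sigma^{-2}A_\eps^2\sum_{x_i\in I}\psi_I(x_i)^2\Big\}\le C .
\]
By the Cauchy--Schwarz inequality, each $I$ is therefore deceptive with probability at least $c$. These events are independent. So, for a smaller $c$, the event $\mathcal B$ that at least $c/h$ intervals are deceptive has probability tending to one.

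Suppose that $\mathcal B$ holds and $Kh\ge\ell_1$. If $\dist_I(\hat f)\le\delta A_\eps$ on some deceptive $I$, Lemma \ref{lem:wave}(b) gives
\begin{equation}\label{eq:strong}
\Omega(V_\eps)\ge c_3A_\eps h^m,\qquad V_\eps=c_2A_\eps h^{-m}.
\end{equation}
Otherwise we sum \eqref{eq:poincare} over the deceptive intervals, on which $u=\hat f$, and obtain
\begin{equation}\label{eq:noisy}
\|u^{(k)}\|_1\ge c_5\,n^{-1/2}h^{-k-1/2}\qquad\text{for both }k=0\text{ and }k=r .
\end{equation}
The constants $c_4$ and $c_5$ do not depend on $b$ or $h$.

\medskip\noindent\emph{Step 3: matching the two scales.}
Given $h$, choose $b$ so that $C_2A_fb^m=c_3A_\eps h^m/2$. Then $b^{m+s-1/\tau}\asymp n^{-1/2}h^{m-1/2}$. Suppose that $h\to0$ and $b/h\to0$. Then
\[
nbA_f^2\asymp(h/b)^{2m-1}\to\infty,\qquad V_f/V_\eps\asymp(h/b)^{2m}\to\infty .
\]
So $\Prob(\mathcal A\cap\mathcal B)\to1$. Because $\Omega$ is nondecreasing, \eqref{eq:weak} and \eqref{eq:strong} cannot both hold for large $n$. We conclude that, with probability tending to one,
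\begin{equation}\label{eq:either}
\text{every pair $(K,\Phi)$ satisfies }\|u^{(r)}\|_p>c_4b^a\text{ or \eqref{eq:noisy}.}
\end{equation}

For (c), take $h$ from \eqref{eq:oracle}. Then $b\asymp b_n$ and $b/h\to0$. Also $h\to0$, since $(m+r)p>\tau(m+s)>1$. Either alternative in \eqref{eq:either} gives $\|u^{(r)}\|_p\ge cb_n^a=c\,n^{-\theta_m(p)}$.

For (b), take $h=\zeta n^{-1/(2s+1)}$ with a fixed $\zeta>0$. Then $b\asymp\lambda_n^{1/(m+s-1/\tau)}$, so $b/h\to0$ and $b^a\asymp n^{-\theta_m(p_m)}$. The case $k=0$ of \eqref{eq:noisy} reads $\|u\|_1\ge c_5\zeta^{-1/2}n^{-s/(2s+1)}$. For a naive rule and small enough $\zeta$, Markov's inequality shows that this has probability at most $1/2$. Hence $\|u^{(r)}\|_p>c_4b^a$ with probability at least $1/2-o(1)$. This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:low}}

Take $h=n^{-1/(2a+2r+1)}$, so that $n^{-1/2}h^{-r-1/2}=h^a$. Take $b=\zeta h$, where $0<\zeta\le1$ and $\zeta^{2m}<c_3/(2C_2)$. In the notation above $A_f/A_\eps\asymp h^{-1/p}$, so $nbA_f^2\to\infty$ and $V_f/V_\eps\to\infty$.

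Suppose that $n$ is large and $\risk\le\min(c_4b^a,c_5h^a)/4$. At the function of Step 1, \eqref{eq:small} has probability at least $3/4$. Since $K$ and $\Phi$ are not random, $Kb\ge\ell_1$ and \eqref{eq:weak} hold.

Next let the truth be $f(x)=zx^m/m!$, which lies in $\F$ for every $z\in\R$. It is a spline with $K^m\Delta^m\alpha^f\equiv z$. So $\hat f-f$ is the fit to the data $\eps$ with penalty $\Phi(z+\cdot)$. With probability at least $3/4$ this fit violates \eqref{eq:noisy}. Step 2 therefore gives
\[
\Phi'_+(z+V_\eps)-\Phi'_-(z-V_\eps)\ge c_3A_\eps h^m\qquad\text{for every }z .
\]
The interval $[-V_f,V_f]$ contains at least $V_f/(2V_\eps)$ disjoint closed intervals of length $2V_\eps$. Summing over them,
\[
\Omega(V_f)\ge\frac{V_f}{2V_\eps}\,c_3A_\eps h^m=\frac{c_3}2\zeta^{-2m}A_fb^m>C_2A_fb^m,
\]
which contradicts \eqref{eq:weak}. \qed

\subsection{Proofs of Theorem \ref{thm:local} and Corollary \ref{cor}}

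Put $\lambda'=(\log n/n)^{1/2}$ and $\Lambda'=\lambda'K^{1/2}$. Let $\mathcal E$ be the event that $Z(j,\ell)\le C_4\Lambda'\ell^{1/2}$ for all $j$ and $\ell$. Since $N\le n$, a Gaussian union bound makes $\Prob(\mathcal E^c)$ smaller than any prescribed power of $1/n$ once $C_4\ge c_1$ is large enough.

For $\ell_0\le\ell\le N$, let $U_{j,\ell}=(\Delta^r\hat\alpha)_j$ be computed from the $\ell_1$ P-spline with $\Lambda=(C_4/c_1)\Lambda'\ell^{m-1/2}$. Let $d_j$ be the scales of Lemma \ref{lem:cover} for $(m',\lambda)=(1/2,\lambda')$. On $\mathcal E$, we use \eqref{eq:key} for $\ell<d_j$ and \eqref{eq:crude} for $\ell=\ell_0$ to get
\[
|U_{j,\ell}-(\Delta^r\alpha^*)_j|\le e_\ell:=C_5\Lambda'\ell^{-r-1/2},\qquad \ell_0\le\ell\le\bar d_j:=\max(\ell_0,d_j-1).
\]
Let $\hat\ell_j$ be the largest $\ell\le N$ for which the intervals $[U_{j,k}-e_k,U_{j,k}+e_k]$, $\ell_0\le k\le\ell$, have a common point. The estimator is $K^r\sum_jU_{j,\hat\ell_j}B_{j,q-r}$.

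On $\mathcal E$ we have $\hat\ell_j\ge\bar d_j$, and so
\[
K^r|U_{j,\hat\ell_j}-(\Delta^r\alpha^*)_j|\le3K^re_{\bar d_j}\le C\lambda'(d_j/K)^{-r-1/2}.
\]
Since $\beta_{1/2}=2\theta_*$, Lemmas \ref{lem:proj} and \ref{lem:cover} bound the loss on $\mathcal E$ by $C(\log n/n)^{\theta_*}$. Off $\mathcal E$, \eqref{eq:crude} bounds it by a constant times a fixed power of $n$ times $1+\max_k|\eta_k|$. This contributes a negligible amount, by the Cauchy--Schwarz inequality. Theorem \ref{thm:local} follows.

For the corollary, note that the minimax risk is at least $cn^{-\theta_0}$. This is the standard application of Assouad's lemma \citep[Section 2.7]{tsybakov} to disjoint bumps of width $t=n^{-1/(2s+1)}$ and height $ct^s$, each of which covers at most $Cnt$ design points. So (i) implies (ii) by Theorem \ref{thm:main}(a), and (ii) implies (iii).

If (i) fails, then $p>p_s\ge p_m$ for every $m\ge s$, and Theorem \ref{thm:main}(c) gives an exponent below $\theta_*$. For $m<s$, Theorem \ref{thm:low} gives the exponent $a/(2a+2r+1)<\theta_s(p)<\theta_*$. By Theorem \ref{thm:local}, (iii) fails. \qed

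\subsection{Technical Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:proj}
Let $K$ be admissible.
\begin{enumerate}
\item[(a)] We have $|(\Gamma^{-1})_{jk}|\le Ce^{-c|j-k|}$ and $c\le(K/n)\sum_iB_{j,q}(x_i)\le C$. Each cell contains at most $Cn/K$ design points.
\item[(b)] For $f\in\F$ there are $F_1,\dots,F_N\ge0$ such that $K^{-1}\sum_jF_j^\tau\le C$ and $K^s|(\Delta^s\alpha^*)_j|\le F_j$. Moreover, $\|g_{\alpha^*}^{(r)}-f^{(r)}\|_p\le CK^{-\min(s-r,a)}$.
\end{enumerate}
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:proj}}

The inverse of a banded matrix decays exponentially away from the diagonal, with constants that depend only on the bandwidth and on bounds for the norms of the matrix and its inverse \citep[Theorem 2.2]{demko}. This gives the first claim. On a closed cell at most $q+1$ of the B-splines are nonzero, and their squares sum to at least $1/(q+1)$. So $\Gamma_{jj}\le M$ gives the bound on the number of points, and hence the upper bound on the sum. The lower bound follows from $B_{j,q}\ge B_{j,q}^2$ and $\Gamma_{jj}\ge1/M$.

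For (b), let $\mu_k$ be the variation of $f^{(s-1)}$ on the $k$th closed cell. By H\"older's inequality, $K^{-1}\sum_k(K\mu_k)^\tau\le1$. Fix $j$, and let $T$ be the Taylor polynomial of $f$ of degree $s-1$ at $\min(j/K,1)$. On the part of the support of $B_{l,q}$ in $[0,1]$,
\[
|(f-T)^{(i)}|\le C\Big(\frac{1+|l-j|}K\Big)^{s-1-i}\sum_{|k-j|\le|l-j|+q}\mu_k,\qquad 0\le i<s .
\]
We have $\alpha^*-\alpha^T=\Gamma^{-1}(K/n)B^T(f-T)$, where $\alpha^T$ is the coefficient vector of $T$. So (a) gives
\[
\max_{|l-j|\le q}|\alpha_l^*-\alpha_l^T|\le CK^{-s}G_j,\qquad G_j=K\sum_ke^{-c|k-j|}\mu_k ,
\]
with a smaller $c$. Since $\Delta^s\alpha^T=0$, we may take $F_j=CG_j$. Young's convolution inequality gives $K^{-1}\sum_jF_j^\tau\le C$.

The two displays and (S2) also give $|g_{\alpha^*}^{(r)}-f^{(r)}|\le CK^{r-s}F_j$ inside the $j$th cell. Finally, $(K^{-1}\sum_jF_j^p)^{1/p}$ is at most $C$ if $p\le\tau$, and at most $CK^{1/\tau-1/p}$ if $p>\tau$. \qed

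\begin{lemma}\label{lem:local}
Let $K$ be admissible, $r<m$, $\ell_0=4q$ and $\Lambda>0$. Suppose that $u,\tilde u\in\R^N$ satisfy
\[
\Gamma(u-\tilde u)+\Lambda(\Delta^m)^Tw=0,\qquad |w_k|\le1,\qquad w_k(\Delta^mu)_k=|(\Delta^mu)_k| .
\]
Then $\max_k|u_k-\tilde u_k|\le C\Lambda$. Moreover, there is $c_0>0$ such that, for $\ell_0\le\ell\le N$ and $j\le N-r$,
\[
\langle\tilde u\rangle_{j,\ell}\le c_0\Lambda\ell^{1-m}\quad\Longrightarrow\quad|(\Delta^ru)_j|\le C\Lambda\ell^{-m-r}.
\]
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:local}}

The first claim follows from Lemma \ref{lem:proj}(a). For the second we use a local energy inequality and iterate it over nested windows, as in elliptic regularity theory \citep{giaquinta}.

Divide $u$ and $\tilde u$ by $\Lambda\ell^{-m}$. Put $\nabla=\ell\Delta$, $\xi=\Gamma\tilde u$ and $W_\rho=W(j,\rho\ell)$ for $1/2\le\rho\le1$. Taking $c_0\le1$, we now have
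\begin{equation}\label{eq:scaled}
\Gamma u+(\nabla^m)^Tw=\xi,\qquad \Big|\sum_{k\in J}\xi_k\Big|\le c_0\ell\ \text{ for blocks }J\subset W_1,\qquad \max_{W_1}|u|\le C\ell^m .
\end{equation}
Let $\|\nabla^iu\|_{1,\rho}$ be $\ell^{-1}$ times the sum of $|(\nabla^iu)_k|$ over those $k$ with $k,\dots,k+i\in W_\rho$. Let $\|u\|_{2,\rho}^2=\ell^{-1}\sum_{W_\rho}u_k^2$, and put
\[
E(\rho)=\|u\|_{2,\rho}^2+\|\nabla^mu\|_{1,\rho}.
\]
For $i<m$ and $0<e\le1$,
\begin{equation}\label{eq:interp}
\begin{split}
\|\nabla^iu\|_{1,\rho}&\le C\big(e^{m-i}\|\nabla^mu\|_{1,\rho}+e^{-i}\|u\|_{2,\rho}\big),\\
\max_{W_\rho}|\nabla^iu|&\le C\big(\|\nabla^mu\|_{1,\rho}+\|u\|_{2,\rho}\big).
\end{split}
\end{equation}
To see this, form the spline of order $m+1$ with knot spacing $1/\ell$ and coefficients $(u_k)_{k\in W_\rho}$. It lives on an interval of length $(|W_\rho|-m)/\ell\in[1/4,3]$. By (S2) and (S3), the norms of its derivatives are comparable to the discrete norms. So \eqref{eq:interp} follows from the usual inequality for intermediate derivatives \citep[Theorem 5.2]{adams} and the embedding $W^{1,1}\subset L_\infty$.

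Let $1/2\le\rho<\rho'=\rho+d\le1$ with $d\ell\ge2q+2$. Choose a smooth unimodal cutoff $0\le\chi\le1$ that equals one for $|k-j|\le\rho\ell$ and zero for $|k-j|\ge(\rho+d/2)\ell$, with $i$th derivative at most $C(d\ell)^{-i}$ for $i\le m$. We take the inner product of the equation in \eqref{eq:scaled} with $\chi^2u/\ell$ and bound the three terms.

First, by the symmetry of $\Gamma$,
\begin{align*}
\ell^{-1}(\chi^2u)^T\Gamma u&=\ell^{-1}(\chi u)^T\Gamma(\chi u)+\frac1{2\ell}\sum_{k,l}\Gamma_{kl}(\chi_k-\chi_l)^2u_ku_l\\
&\ge M^{-1}\|u\|_{2,\rho}^2-C(d\ell)^{-2}E(\rho').
\end{align*}
Second, the discrete Leibniz rule and the conditions on $w$ give, for $0<\gamma\le1$,
\begin{align*}
\ell^{-1}w^T\nabla^m(\chi^2u)&\ge\|\nabla^mu\|_{1,\rho}-C\sum_{i<m}d^{i-m}\|\nabla^iu\|_{1,\rho'}\\
&\ge\|\nabla^mu\|_{1,\rho}-C\gamma E(\rho')-C\gamma^{-2m-1}d^{-2m}.
\end{align*}
Here we used \eqref{eq:interp} with $e=\gamma d$, and then $(\gamma d)^{-m}\|u\|_{2,\rho'}\le\gamma\|u\|_{2,\rho'}^2+\gamma^{-2m-1}d^{-2m}$.
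Third, $\chi^2$ has total variation at most two, so summation by parts and \eqref{eq:interp} give
\[
\ell^{-1}|\xi^T(\chi^2u)|\le Cc_0\Big(\max_{W_{\rho'}}|u|+\|\nabla u\|_{1,\rho'}\Big)\le Cc_0\{E(\rho')+1\}.
\]
Choose $\gamma$ and $c_0$ small and $C_1$ large. Then
\[
E(\rho)\le2^{-2m-1}E(\rho+d)+Cd^{-2m}\qquad\text{whenever }d\ell\ge C_1 .
\]

Apply this with $\rho=1-2^{-i-1}$ and $d=2^{-i-2}$ for $0\le i<i_*$, where $i_*$ is the first $i\ge0$ with $2^{-i-2}\ell<C_1$. By \eqref{eq:scaled}, $E(1)\le C\ell^{2m}$. Therefore
\[
E(1/2)\le(4C_1/\ell)^{2m+1}\,C\ell^{2m}+C\sum_{i\ge0}2^{-(2m+1)i}\,2^{2m(i+2)}\le C .
\]
Since $j,\dots,j+r\in W_{1/2}$, \eqref{eq:interp} gives $|(\nabla^ru)_j|\le C$. Undoing the scaling proves the lemma. \qed

\begin{lemma}\label{lem:cover}
Let $m'\ge1/2$ be real and $0<\lambda\le1$. Let $d_j$ be the smallest integer $\ell\in[\ell_0,N]$ with $\ell^{m'+s-1}S(j,\ell)>c_1\lambda K^{m'}$, or $N$ if there is none. With $\beta_{m'}$ defined by \eqref{eq:beta},
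\[
\lambda\Big\{\frac1K\sum_j(d_j/K)^{-(m'+r)p}\Big\}^{1/p}\le C\lambda^{\beta_{m'}} .
\]
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:cover}}

Indices with $d_j=N$ contribute at most $C\lambda\le C\lambda^{\beta_{m'}}$, so we omit them from all sums over $j$. Put $t_j=d_j/K$, $\kappa=\tau(m'+s)>1$ and $H_j=K^{-1}\sum_{k\in W(j,2d_j)}F_k^\tau$. H\"older's inequality gives $S(j,d_j)\le CK^{1-s}t_j^{1-1/\tau}H_j^{1/\tau}$. By the definition of $d_j$,
\begin{equation}\label{eq:tj}
t_j^{1-\kappa}\le C\lambda^{-\tau}H_j .
\end{equation}
Select an index $j$ with the smallest $d_j$, remove every $k$ for which $W(k,2d_k)$ meets $W(j,2d_j)$, and repeat. The selected windows are disjoint. An index $k$ removed with $j$ has $d_k\ge\max(d_j,|k-j|/4)$. So these indices contribute at most $Ct_j^{1-\kappa}$ to $K^{-1}\sum_kt_k^{-\kappa}$. Summing \eqref{eq:tj} over the selected indices gives
\[
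K^{-1}\sum_jt_j^{-\kappa}\le C\lambda^{-\tau}.
\]
If $(m'+r)p\le\kappa$, H\"older's inequality bounds the quantity in the lemma by $C\lambda^{1-(m'+r)/(m'+s)}$, as required. Otherwise put $b=\lambda^{\tau/(\kappa-1)}$. By \eqref{eq:tj}, $t_j\ge cb$. The quantity is then at most
\[
C\lambda\big\{b^{\kappa-(m'+r)p}\,b^{1-\kappa}\big\}^{1/p}=Cb^a=C\lambda^{a/(m'+s-1/\tau)} ,
\]
which proves the lemma. \qed

\begin{lemma}\label{lem:sub}
For each $k\ge1$ there is $c>0$ with the following property. If $\Delta^kz$ has constant sign and modulus at least $\gamma>0$ on a block of $\ell\ge1/c$ indices, then $z$ has constant sign and modulus at least $c\gamma\ell^k$ on a sub-block of at least $c\ell$ indices.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:sub}}

Let $k=1$ and suppose that $z$ increases. If $z\ge0$ at the middle index, then $z\ge\gamma(\ell/4-2)$ on the last quarter of the block. Otherwise $z\le-\gamma(\ell/4-2)$ on the first quarter. The general case follows by applying this $k$ times. \qed

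\begin{lemma}\label{lem:wave}
There are positive constants $\ell_1,\delta,c_2,C_2,c_3$, depending only on $m$, $q$ and $M$, such that the following holds for every admissible $K$, every convex $\Phi$ and all data $y$. Let $I\subset[0,1]$ have length $t\ge\ell_1/K$. Let $A>0$ and $V=c_2At^{-m}$, and suppose that $[y-A\psi_I]_I\le\delta At$.
\begin{enumerate}
\item[(a)] If $\dist_I(\hat f-A\psi_I)\le\delta A$, then $\Omega(V)\le C_2At^m$.
\item[(b)] If $\dist_I(\hat f)\le\delta A$, then $\Omega(V)\ge c_3At^m$.
\end{enumerate}
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:wave}}

Throughout, $\delta\le1$ is small and $\ell_1$ is large, and the other constants depend on neither. Let $\J$ be the block of $j$ for which the support $[(j-q)/K,j/K]$ of $B_{j,q}$ lies in the interior of $I$. Write $R_j(z)=(K/n)\sum_iB_{j,q}(x_i)z_i$. For $j\in\J$ we have $m<j\le N-m$, so \eqref{eq:kkt} reads
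\[
(-K)^m(\Delta^mw)_{j-m}=R_j(y-\hat f).
\]
By (S1), a sum of consecutive B-splines is a difference of two nondecreasing functions with values in $[0,1]$. This gives the first bound below, and (S3) with Lemma \ref{lem:proj}(a) gives the second. For blocks $J\subset\J$ and splines $g$,
\begin{equation}\label{eq:R}
\Big|\sum_{j\in J}R_j(z)\Big|\le2K[z]_I,\qquad \sum_{j\in\J}|R_j(g)|\le CK\int_I|g| .
\end{equation}

Suppose that $y-\hat f=z'+z''$ on $I$, and that all block sums of $R_j(z'')$ in $\J$ are at most $K\gamma At$ in modulus. Summing $R_j(z'')$ $m$ times, from zero initial values, splits $w=w'+w''$ on the indices from $\min\J-m$ to $\max\J$, where
\begin{equation}\label{eq:split}
(-K)^m(\Delta^mw')_{j-m}=R_j(z')\ \text{ for }j\in\J,\qquad \max|w''|\le C\gamma At^m .
\end{equation}
Let $\omega=\{\Phi'_+(V)+\Phi'_-(-V)\}/2$. Since $\partial\Phi$ is monotone, for either choice of sign,
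\begin{equation}\label{eq:mono}
\pm v_j>V\ \Longrightarrow\ \pm(w_j-\omega)\ge\frac{\Omega(V)}2,\qquad
\pm(w_j-\omega)>\frac{\Omega(V)}2\ \Longrightarrow\ \pm v_j>V .
\end{equation}

\noindent\emph{Part (a).}
Let $P$ attain $\dist_I(\hat f-A\psi_I)$. Take $z'=-P$ and $z''=(y-A\psi_I)+A\psi_I-(\hat f-P)$. We have $\int_I|\hat f-P|\le2At$ and $|R_j(A\psi_I)|\le CA$. So \eqref{eq:R} gives \eqref{eq:split} with $\max|w''|\le CAt^m$.

We count sign changes, ignoring zero terms. Unless $P\equiv0$, it has at most $m-1$ zeros, and each lies in the support of at most $q+1$ B-splines. The remaining indices form at most $m$ runs, on each of which $R_j(P)$ has one sign. So $R_j(P)$ has at most $m(q+2)$ sign changes. Taking a difference reduces the number of sign changes of a sequence by at most one. By \eqref{eq:split}, $w'-\omega$ therefore has at most $m(q+3)=L$ sign changes.

On the other hand, $I$ contains $2L-1$ consecutive half-periods of $\psi_I^{(m)}$. On the middle third of one of them, place a rescaled copy $\varphi$ of a fixed smooth bump with values in $[0,1]$. By (S2) and integration by parts,
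\[
\sum_jv_j\int\varphi\,B_{j,q-m}=A\int\varphi\,\psi_I^{(m)}+(-1)^m\int(\hat f-A\psi_I-P)\,\varphi^{(m)} .
\]
The first term on the right has modulus at least $cAt^{1-m}$, and the second at most $C\delta At^{1-m}$. The weights on the left are nonnegative and sum to at most $t$. So for a small fixed $c_2$, some $j$ with positive weight has $|v_j|>V$, and $v_j$ has the sign of $\psi_I^{(m)}$ on that half-period.

For this $j$, the point $j/K$ is within $q/K$ of the middle third. Hence the $2L-1$ indices obtained lie in $\J$ and are ordered like the half-periods. If $\Omega(V)>2\max|w''|$, then \eqref{eq:mono} shows that $w'-\omega$ alternates strictly in sign along them. That gives $2L-2>L$ sign changes, which is impossible. So $\Omega(V)\le2\max|w''|\le C_2At^m$.

\medskip\noindent\emph{Part (b).}
Let $P$ attain $\dist_I(\hat f)$. Take $z'=A\psi_I-P$ and $z''=(y-A\psi_I)-(\hat f-P)$. Now \eqref{eq:R} gives \eqref{eq:split} with $\max|w''|\le C\delta At^m$.

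On one of the $L\ge m$ periods of $\psi_I$, the polynomial $P$ does not change sign. So $z'$ has constant sign and modulus at least $A/2$ on an interval of length $t/(3L)$. By Lemma \ref{lem:proj}(a), $R_j(z')$ has constant sign and modulus at least $cA$ on a block of at least $cKt$ indices in $\J$. By \eqref{eq:split} and Lemma \ref{lem:sub}, $w'-\omega$ has constant sign and modulus at least $2c_3At^m$ on a block $J$ of at least $cKt$ indices, for some $c_3>0$. For small $\delta$, it follows that $w-\omega$ has constant sign and modulus at least $c_3At^m$ on $J$.

Suppose that $\Omega(V)<c_3At^m$. By \eqref{eq:mono}, $v=K^m\Delta^m(\hat\alpha-\alpha^P)$ has constant sign and modulus above $V$ on $J$. A second use of Lemma \ref{lem:sub} gives $|\hat\alpha_j-\alpha_j^P|\ge cVt^m=cc_2A$ for at least $cKt$ indices of $J$. All but at most $m$ of them lie in $\J$. By (S3), $\int_I|\hat f-P|\ge cAt$. For small $\delta$ this contradicts the choice of $P$. \qed

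\end{document}
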